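# Generalization of Two-layer Neural Networks from Small Initialization: A Sharp Threshold for Long Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on the first layer of a two-layer network when the sample size $n$, dimension $d$ and width $h$ grow proportionally, and the neurons start with norm $\tau\to0$. Ba et al. (2020) showed that for $\tau=h^{-1/2-\epsilon}$ the network has the risk of least squares at time $O(\log\log h)$. When $n>d$, it has not yet started to fit the least squares residual at that time. For activations with $\phi''(0)\ne0$, we show that the threshold for this formula to survive long training is $\tau\asymp h^{-1/4}$. Above the threshold, the training loss vanishes and the risk does not change. At the threshold the formula fails, and we compute the leading excess risk, which *decreases with the width*. For leaky activations these results include the limit of the flow. For the original initialization and sub-Gaussian noise, we extend the horizon from $\log\log h$ to order $\sqrt{h\log h}$.

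## 1 Introduction

An overparameterized network can fit noisy labels in many ways, so its risk depends on where training starts and how long it runs. Exact formulas for this dependence are mostly limited to models that are linear in their parameters.

Ba et al. (2020, Theorem 7) obtained such a formula for a nonlinear network. With Gaussian inputs, a noisy linear teacher and vanishing initialization, gradient flow reaches an approximately stationary point at time $O(\log\log h)$. The risk there equals that of least squares on the inputs, whatever the width.

However, when $n>d$ this point is not a global minimizer. Its training loss is of constant order, although the network has $dh\gg n$ parameters. The remaining residual can only be fitted by the nonlinear part of the activation, which that analysis treats as an error term. It is therefore open whether the formula, and its independence of the width, describe a network that has fitted its data.

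In this work we follow the flow through this second phase. Our findings are as follows.

- For the initialization of Ba et al., the formula holds at all large times if $d>n$. If $d<n$ it holds up to time $o(\sqrt h)$, and up to $c\sqrt{h\log h}$ for sub-Gaussian noise.
- If $d<n$ and $h^{-1/4}\ll\tau\ll1$, the training loss decays to zero along an explicit curve while the risk stays at the least squares value.
- If $\tau\asymp h^{-1/4}$, the formula fails at times of order $\sqrt h$. The leading excess risk is an explicit constant times $\sigma^6/(\tau^8h^2)$, where $\sigma^2$ is the noise variance.

### 1.1 Related Works

**Linear Behavior in Early Training.** Hu et al. (2020) couple a network at unit initialization scale to a linear model, for a time $O(\log d)$ in our units, when $n\gtrsim d^{1+\alpha}$. Boix-Adserà and Littwin (2023) bound the linearization error by a multiple of $t\,\mathrm{Lip}(J)$, where $J$ is the Jacobian, and show that this is tight in general. In our setting $\mathrm{Lip}(J)\asymp1$, so their bound covers only bounded times.

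**Lazy Training.** The standard criterion for linearization at all times is $\mathrm{Lip}(J)\lesssim\sigma_{\min}(J)^2$ (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019; Bartlett et al., 2021). For $n>d$ it requires $h\gtrsim n\tau^{-4}$, which fails in the proportional limit whenever $\tau\to0$. Our condition $h\gg\tau^{-4}$ is weaker by a factor of $n$. Montanari and Zhong (2022) compute the risk of the linearized model at unit scale, where the nonlinearity acts as a ridge penalty. The same mechanism, with a vanishing penalty, underlies Theorem 2.

**Beyond the Kernel Regime.** The role of initialization scale was studied by Geiger et al. (2019) and Woodworth et al. (2020). Their scaling arguments, applied to the quadratic part of $\phi$, suggest the parameter $\tau^2\sqrt h$. Dyer and Gur-Ari (2019) expand the dynamics in $1/h$ for a fixed dataset. Ba et al. (2022) and Moniri and Hassani (2026) analyze one or two large gradient steps. Montanari and Urbani (2025) and Martin et al. (2026) describe long training in other scalings by non-rigorous dynamical mean field theory. We know of no earlier proof of the threshold, or of the risk correction, given here.

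## 2 Preliminaries: Two-layer Neural Network

We use the network

$$f_W(x)=\sum_{j=1}^h a_j\phi(w_j^\top x),\qquad a_j=s_j/\sqrt h ,$$

where $W=[w_1,\dots,w_h]$. As in the proof of Ba et al., half of the fixed signs $s_j$ are $+1$ and half are $-1$. The data are $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $y\in\mathbb R^n$.

**(A1) Gaussian Features:** the $x_i$ are i.i.d. $\mathcal N(0,I_d)$.

**(A2) Linear Teacher:** $y=X^\top\beta+\varepsilon$ with $\|\beta\|=r$. The $\varepsilon_i$ are independent of $X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$.

**(A3) Smooth Activation:** $\phi\in C^3$, its first three derivatives are bounded, and $c_1:=\phi'(0)\neq0$. We write $c_2=\phi''(0)$.

The columns of $W_0=W(0)$ are i.i.d. $\mathcal N(0,\tau^2I_d/d)$, and

$$\dot W=-\nabla L(W),\qquad L(W)=\frac1{2n}\sum_{i=1}^n\big(y_i-f_W(x_i)\big)^2 .$$

Write $f_t=f_{W(t)}$ and $L(t)=L(W(t))$. The risk is $R(f)=\|f-\beta^\top x\|_{L^2}^2$, where $L^2$ refers to $x\sim\mathcal N(0,I_d)$. All limits are in probability, with

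$$d/n\to\gamma_1\in(0,\infty)\setminus\{1\},\qquad h/n\to\gamma_2\in(0,\infty),\qquad \tau\to0 .$$

"With high probability" (w.h.p.) means with probability tending to one. Throughout, $T_n\to\infty$ is an arbitrary deterministic sequence.

Let $\hat\beta$ be the minimum-norm least squares solution and $f_{\rm LS}(x)=\hat\beta^\top x$. It is standard (see Hastie et al., 2022) that

$$R(f_{\rm LS})\to R_{\rm LS}:=\max\Big\{0,\frac{\gamma_1-1}{\gamma_1}\Big\}r^2+\frac{\min\{\gamma_1,1\}}{|1-\gamma_1|}\sigma^2 .$$

For $\gamma_1<1$, the training loss of $f_{\rm LS}$ tends to $L_{\rm LS}:=(1-\gamma_1)\sigma^2/2$.

## 3 Warm-up: The Linear Phase

We first ask how long the network remains the least squares predictor.

**Theorem 1.** *Assume (A1–3). We have $\sup_{T_n\le t\le t_1}\|f_t-f_{\rm LS}\|_{L^2}\to0$, and hence $R(f_t)\to R_{\rm LS}$ uniformly on this interval, in each of the following cases.*

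*(a) $\gamma_1>1$ and $t_1=\infty$. In this case the flow converges to zero loss w.h.p.*

*(b) $\gamma_1<1$ and $t_1=o(\min\{\sqrt h,\tau^{-2}\})$.*

*(c) $\gamma_1<1$, the noise is sub-Gaussian, $\tau\le h^{-1/4-\epsilon}$ for a fixed $\epsilon>0$, and $t_1=c\sqrt{h\log h}$ for a sufficiently small constant $c>0$.*

*In (b) and (c), $L(t)\to L_{\rm LS}$ uniformly on the same interval.*

The risk formula of Ba et al. is the case $\tau=h^{-1/2-\epsilon}$ and $t=\log\log h$. For $\gamma_1<1$, Theorem 1 shows that it describes the start of a long plateau with positive loss. The next two sections ask: *does the formula survive the end of the plateau?* From now on $\gamma_1<1$ and $c_2\ne0$, and we set

$$\kappa=\gamma_1c_2^2,\qquad \delta_n=\frac1{\tau^2\sqrt h}.$$

## 4 Nonlinear Phase: Above the Threshold

Statements about $t=\infty$ use one more assumption.

**(A4) Leaky Activation:** $\inf_z|\phi'(z)|>0$.

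SoftPlus satisfies (A3) with $c_2\neq0$. Adding any positive multiple of $z$ to it gives (A4).

**Theorem 2.** *Assume (A1–3), $\gamma_1<1$, $c_2\neq0$ and $\delta_n\to0$. Then*

$$\sup_{t\ge T_n}\big|L(t)-L_{\rm LS}\,e^{-2\kappa\tau^2t}\big|\to0,$$

*and for every fixed $K<\infty$,*

$$\sup_{T_n\le t\le K/\tau^2}\|f_t-f_{\rm LS}\|_{L^2}\to0. \tag{1}$$

*Under (A4), the flow converges w.h.p. to an interpolating network $f_\infty$, and (1) holds with $K=\infty$. In particular $R(f_\infty)\to R_{\rm LS}$.*

***Remark.*** Without (A4), we may let $K\to\infty$ slowly. This gives a time at which $L(t)\to0$ and $R(f_t)\to R_{\rm LS}$.

The network thus moves a constant distance from least squares on the training set, while its test predictions remain asymptotically unchanged.

## 5 Nonlinear Phase: At the Threshold

### 5.1 The Excess Risk

When $\delta_n\to\delta>0$, the displacement of the weights is comparable to their initial size. Define

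$$\mathcal R(t)=R_{\rm LS}+\Gamma\delta^4\big(1-e^{-\kappa\tau^2t}\big)^6,\qquad \Gamma=\frac{8\gamma_1(1-\gamma_1)^2\sigma^6}{3\,\phi''(0)^4}.$$

**Theorem 3.** *Assume (A1–3), Gaussian noise, $\gamma_1<1$, $c_2\ne0$ and $\delta_n\to\delta\in(0,\infty)$.*

*(a) There are $\delta_0,C>0$, independent of $\delta$, such that for $\delta\le\delta_0$, w.h.p.,*

$$|R(f_t)-\mathcal R(t)|\le C\delta^5\qquad\text{for all }T_n\le t\le\delta^{-1/10}\tau^{-2}.$$

*Under (A4), the flow converges w.h.p. to an interpolating network, and the bound holds for all $T_n\le t\le\infty$.*

*(b) For every $\delta>0$ there are $K_\delta,C_\delta>0$ such that, for each fixed $0<K\le K_\delta$ and $t=K/\tau^2$, w.h.p. $|R(f_t)-\mathcal R(t)|\le C_\delta K^7$.*

The excess in (b) is of order $K^6$, so the least squares formula fails for every $\delta>0$.

The intuition is that neurons of one sign expand along the sample $x_i$, at a rate proportional to its residual, while neurons of the other sign contract. The net response of the network is an odd function of the residual, with a cubic term. The residual vector is orthogonal to all linear predictors, but its entrywise cube is not. The cubic term therefore displaces the linear part of the network.

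### 5.2 Comparing the Initializations

Theorems 2 and 3 immediately give the following.

**Corollary 4.** *Assume (A1–4), Gaussian noise, $\gamma_1<1$ and $c_2\neq0$.*

*(a) Suppose $\delta_n\to\delta\in[0,\infty)$. Then $\sup_{t\ge T_n}|R(f_t)-R_{\rm LS}|\to0$ for every $T_n\to\infty$ if and only if $\delta=0$.*

*(b) If $\tau=\alpha n^{-1/4}$ with $\alpha$ a large constant, then w.h.p.*

$$R(f_\infty)=R_{\rm LS}+\frac{\Gamma}{\alpha^8\gamma_2^2}+O(\alpha^{-10}).$$

At this scale the risk does depend on overparameterization: to leading order, doubling the width divides the excess by four. Theorem 3(b) also shows that $o(\cdot)$ cannot be replaced by $O(\cdot)$ in Theorem 1(b).

## 6 Discussion and Future Works

We located the initialization scale at which the least squares formula stops describing a fully trained network, and computed the first correction to it.

Several questions remain open. For $\gamma_1<1$ and $\tau\ll h^{-1/4}$, which includes the initialization of Ba et al., we do not determine the risk beyond the horizons of Theorem 1. At the threshold we obtain the final risk only to leading order in $\delta$. Assumption (A4) prevents all neurons from saturating on one sample, and we do not know whether it can be removed. Finally, for activations with $\phi''(0)=0$, such as the sigmoid, only Theorem 1 applies.

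## References

J. Ba, M. A. Erdogdu, T. Suzuki, D. Wu, T. Zhang. Generalization of two-layer neural networks: An asymptotic viewpoint. *ICLR*, 2020.

J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. arXiv:2205.01445, 2022.

P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021.

E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

C. Dafermos. The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.*, 1979.

E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

M. Geiger, S. Spigler, A. Jacot, M. Wyart. Disentangling feature and lazy training in deep neural networks. arXiv:1906.08034, 2019.

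T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

W. Hu, L. Xiao, B. Adlam, J. Pennington. The surprising simplicity of the early-time learning dynamics of neural networks. arXiv:2006.14599, 2020.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.

S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.

B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767, 2026.

A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.

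A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

S. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. *Bull. Acad. Polon. Sci.*, 1978.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

## A Background

### A.1 Notation and Elementary Bounds

For $v\in\mathbb R^n$ we use the normalized quantities

$$|v|_p=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad \langle v,v'\rangle=\frac{v^\top v'}n,\qquad \mu_k(v)=\frac1n\sum_iv_i^k .$$

Powers of vectors are entrywise. The map $\chi_M$ clips entries to $[-M,M]$, and $\mathrm{tail}_M(v)=|v-\chi_Mv|_2$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. For $V\in\mathbb R^{d\times h}$, let $\|V\|_X=\max_i\|V^\top x_i\|$.

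Constants $c,C$ may depend on $\gamma_1,\gamma_2,\phi,r$, the noise law, and $\epsilon$ in Theorem 1(c). We work on the event that all $\min\{n,d\}$ singular values of $X$ lie in $[c\sqrt n,C\sqrt n]$, that $\|W_0\|\le C\tau$, and that $|y|_2\le C$. This event holds w.h.p.

Let $e(t)=y-f_t(X)$ and $e_*=y-X^\top\hat\beta$. The Jacobian and its adjoint are

$$J_WV=\big(\phi'(X^\top W)\circ X^\top V\big)a,\qquad J_W^*v=\tfrac1nX\,\mathrm{diag}(v)\,\phi'(X^\top W)\,\mathrm{diag}(a).$$

The flow reads $\dot W=J_W^*e$ and $\dot e=-J_W\dot W$. At $W=0$ we have $J_0V=c_1X^\top Va$ and $J_0^*v=c_1Xva^\top/n$. Since $\phi'$ and $\phi$ are Lipschitz, Cauchy–Schwarz gives

$$\begin{aligned}
\|(J_W-J_{W'})^*v\|_F&\le Ch^{-1/2}|v|_\infty\|W-W'\|_F,\\
|(J_W-J_{W'})V|_2&\le Ch^{-1/2}\|V\|_X\|W-W'\|_F,\\
|(J_W-J_0)V|_2&\le Ch^{-1/2}\|W\|_X\|V\|_F,
\end{aligned}\tag{2}$$

$$\|f_W-f_{W'}\|_{L^2}+|f_W(X)-f_{W'}(X)|_2\le C\|W-W'\|_F. \tag{3}$$

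We use the usual path-length argument (Oymak and Soltanolkotabi, 2019). If $\|J_W^*e\|_F\ge m|e|_2$ on $[t,t']$, then $\frac{d}{dt}|e|_2=-\|\dot W\|_F^2/|e|_2\le-m\|\dot W\|_F$ there. Hence

$$|e(t')|_2\le e^{-m^2(t'-t)}|e(t)|_2,\qquad \int_t^{t'}\|\dot W\|_F\le|e(t)|_2/m. \tag{4}$$

Finally, define $H(v)=X\,\mathrm{diag}(v)X^\top/n$ and $\mathsf d(A)=(x_i^\top Ax_i/d)_{i\le n}$. Then

$$\|H(v)\|\le C|v|_\infty,\qquad\|H(v)\|_F\le C\sqrt n\,|v|_2,\qquad|\mathsf d(A)|_2\le C\|A\|_F/\sqrt n. \tag{5}$$

### A.2 Kashin's Theorem

Kashin's theorem (Kashin, 1977; Szarek, 1978) states the following. For each $\theta<1$ there is $C$ such that, w.h.p., a uniformly random subspace of $\mathbb R^n$ of dimension at most $\theta n$ satisfies $|v|_2\le C|v|_1$ for all its vectors $v$.

Let $\gamma_1<1$, let $X^+=(XX^\top)^{-1}X$, and let $\Pi$ be the orthogonal projector onto $\ker X$. Thus $e_*=\Pi\varepsilon$. Applying the theorem to the row space and to the kernel of $X$ gives, w.h.p. and for all $b,v$,

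$$\|b\|\le C|X^\top b|_1,\qquad |v|_2\le C\big(\|Xv\|/n+|v|_1\big). \tag{6}$$

The second bound uses $|\Pi v|_2\le C|\Pi v|_1$ and $|v-\Pi v|_2\le C\|Xv\|/n$. We add (6) to our working event.

For $M\geq1$, let $\mathcal T$ be the Euclidean projection onto the convex set $\{v\in\ker X:|v|_\infty\le M\}$. It is odd and 1-Lipschitz, and $\mathcal T=\mathcal T\circ\Pi$. Moreover,

$$|v-\mathcal Tv|_2\le C\,\mathrm{tail}_{M/2}(v)\qquad\text{for }v\in\ker X. \tag{7}$$

To see this, put $z=v-\chi_{M/2}v$. On the row space, the functional $\langle z,\cdot\rangle$ has norm at most $C|z|_2$ with respect to $|\cdot|_1$. By Hahn–Banach there is $z'$ with $Xz'=Xz$ and $|z'|_\infty\le C|z|_2$. (This is a Kashin representation; see Lyubarskii and Vershynin, 2010.) If $C|z|_2\le M/2$, then $v-z+z'$ lies in the convex set and gives (7). Otherwise $|v-\mathcal Tv|_2\le|v|_2\le M/2+|z|_2\le(C+1)|z|_2$.

## B Proof of Main Results

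In each phase we construct an approximate solution and compare the flow with it using Lemma 8. Lemmas 8–11 are proved in Appendix C and do not depend on this section.

### B.1 Reaching the Least Squares Solution

**Lemma 5.** *Let $W_*=W_0+\hat\beta a^\top/c_1$. If $t_0\to\infty$ slowly enough, then*

$$\iota:=\|W(t_0)-W_*\|_F+|e(t_0)-e_*|_2+|y-f_{W_*}(X)-e_*|_2+\|f_{W_*}-f_{\rm LS}\|_{L^2}\to0 .$$

*Under the hypotheses of Theorem 1(c), we may take $t_0=c'\log h$ and obtain $\iota\le h^{-c''}$ w.h.p., for some $c',c''>0$. In that case also $\sup_{T_n\le t\le t_0}\|W(t)-W_*\|_F\to0$.*

**Proof.** Let $\dot b=c_1^2X(y-X^\top b)/n$ with $b(0)=0$. Then $\|b(t)-\hat\beta\|\le Ce^{-ct}$ and $X^\top b(t)=(I-e^{-c_1^2tX^\top X/n})y$.

Put $\rho=y-X^\top b$ and $\tilde W=W_0+ba^\top/c_1$. These satisfy $\dot{\tilde W}=J_0^*\rho$ and $\dot\rho=-J_0\dot{\tilde W}$. Both $|\rho|_\infty$ and $\|\dot{\tilde W}\|_X$ are at most $C\sqrt n$, so Lemma 8 applies with a constant $\omega$. By (2), its defects satisfy $\xi+\zeta\le C\tau+C|X^\top b|_\infty/\sqrt h$. Therefore

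$$|e-\rho|_2^2+\|W-\tilde W\|_F^2\le Ce^{Ct}\Big(|f_{W_0}(X)|_2^2+\int_0^t\big(\tau^2+h^{-1}|X^\top b|_\infty^2\big)\Big).$$

Since $\sum_ja_j=0$, we have $\mathbb E_{W_0}f_{W_0}(x)^2\le C\tau^2\|x\|^2/d$. With Lemma 10, this shows that the bracket has expectation at most $(1+t)\epsilon_n$ for a deterministic $\epsilon_n\to0$. In case (c), $\epsilon_n=O(h^{-1/2})$. Markov's inequality controls the first two terms of $\iota$ and the final supremum, and (3) controls the third term.

For the fourth term, the mean value theorem gives

$$|f_{W_*}(x)-f_{W_0}(x)-\hat\beta^\top x|\le Ch^{-1/2}|\hat\beta^\top x|\big(\|W_0^\top x\|+|\hat\beta^\top x|\big).$$

The right side has $L^2$ norm at most $C(\tau+h^{-1/2})$. □

Except in the proof of Theorem 1(c), we choose $t_0\le T_n$ with $\tau^2t_0\to0$.

### B.2 Proof of Theorem 1

**Case $\gamma_1>1$.** Here $e_*=0$ and $\|J_0^*v\|_F\ge c|v|_2$. Lemma 10 gives $\|W_*\|_X=o(\sqrt h)$. By the last bound in (2), $\|J_W^*v\|_F\ge c|v|_2/2$ on a Frobenius ball of small constant radius around $W_*$.

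By Lemma 5 and (4), the flow stays in this ball after $t_0$, travels a distance $o(1)$, and converges to zero loss. Now apply (3).

**Case $\gamma_1<1$.** Use the constant pair $\tilde W=W_*$ and $\rho=\mathcal Te_*$ on $[t_0,t_1]$. Put $\bar\tau=\tau+h^{-1/2}$ and $\nu=\iota+|e_*-\rho|_2$. Then $\|W_*\|_F\le C\bar\tau\sqrt h$. Since $J_0^*\rho=0$, (2) gives $\xi\le CM\bar\tau$, and clearly $\zeta=0$.

For any $\omega\in[M/\sqrt h,1]$, Lemmas 8 and 9 give

$$\mathcal E(t)\le Ce^{C\omega t_1}\big(\nu^2+M^2\bar\tau^2t_1\big),$$

$$|e(t)-e_*|_2+\|f_t-f_{\rm LS}\|_{L^2}\le C\Big(\nu+\sqrt{\mathcal E}+\bar\tau\sqrt{\mathcal E/\omega}+\frac{\mathcal E}{\omega\sqrt h}\Big).$$

For (b), fix $M$ and take $\omega=1/t_1$. Since $\bar\tau^2t_1\to0$ and $t_1/\sqrt h\to0$, the last bound is $C\nu+o(1)$. Let $M\to\infty$, using (7) and Lemma 10.

For (c), take $M=C\sqrt{\log h}$, so that $\rho=e_*$ w.h.p., and take $\omega=M/\sqrt h$. Both $\nu^2$ and $M^2\bar\tau^2t_1$ are bounded by a negative power of $h$. Also $e^{C\omega t_1}\le h^{C'c}$ and $\bar\tau^2/\omega\to0$. The claim follows for small $c$, with Lemma 5 covering the times $T_n\le t\le t_0$. □

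### B.3 Approximating the Nonlinear Phase

Assume $\gamma_1<1$, $c_2\neq0$ and $\delta_n\to\delta\in[0,\infty)$. If $\delta>0$, assume Gaussian noise. Fix $M\ge1$ and $K>0$ with

$$M\delta K(1+K)\le c_0, \tag{8}$$

where $c_0$ is a small constant, and put $\vartheta=M\delta_nK$. Constants $c,C$ do not depend on $M,K,\delta$, but $o(1)$ terms may.

We use the slow time $u=\tau^2(t-t_0)\in[0,K]$, and primes denote derivatives in $u$. Define $G_\pm(u)\in\mathbb R^{d\times d}$ and $\rho(u)\in\mathbb R^n$ by

$$G_\pm'=\pm\delta_nc_2H(\rho)G_\pm,\qquad\rho'=-\kappa\rho-\mathcal TN,\qquad G_\pm(0)=I,\quad\rho(0)=\bar e:=\mathcal Te_*,$$

where

$$Q=\tfrac12\big(G_+G_+^\top+G_-G_-^\top\big)-I,\qquad N=c_2^2\,\mathsf d\big(QH(\rho)\big).$$

Set $p=X^+N$ if $\delta>0$ and $p=0$ if $\delta=0$. Let $b(u)=\hat\beta-\int_0^up$. None of these objects depends on $W_0$.

**Proposition 6.** *Let $\eta_0=\mathrm{tail}_{M/2}(e_*)$ if $\delta=0$, and $\eta_0=e^{-cM^2}$ if $\delta>0$. Then*

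$$\sup_{u\le K}\Big\{|e(t)-\rho(u)|_2+\|f_t-b(u)^\top x\|_{L^2}\Big\}\le C(1+K)^2\eta_0+o(1).$$

**Proof. Step 1. Deterministic bounds.** The system is locally Lipschitz, and

$$\rho(u)=e^{-\kappa u}\bar e-\int_0^ue^{-\kappa(u-s)}\mathcal TN(s)\,ds. \tag{9}$$

Hence $X\rho=0$ and $|\rho|_\infty\le CM$, and the solution is global.

Put $\lambda=\int_0^u\rho$. The Picard series is $G_\pm=\sum_k(\pm1)^kA_k$, with $\|A_k\|\le(C\vartheta)^k/k!$. Here $A_1=\delta_nc_2H(\lambda)$ is symmetric and $A_2=\int A_1'A_1$, so $A_2+A_2^\top=A_1^2$. Odd orders cancel in $Q$. Consequently

$$\|Q-2A_1^2\|\le C\vartheta^4,\qquad\|Q\|\le C\vartheta^2,\qquad|N|_2+|\rho-e^{-\kappa u}\bar e|_2\le CM\vartheta^2. \tag{10}$$

**Step 2. The truncation error.** Define

$$\eta=|e_*-\bar e|_2+\sup_{u\le K}\Big\{|N-X^\top p-\mathcal TN|_2+|\mu_1(\rho)|+\tfrac1d\big|\mathrm{tr}\,(I+Q)H(\rho)\big|\Big\}.$$

We claim that $\eta\le C\eta_0+o(1)$.

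If $\delta=0$, then $\vartheta\to0$. The claim follows from (7) and (10), because $\mu_1(e_*)$ is centered with variance at most $\sigma^2/n$, and $\mathrm{tr}\,H(\rho)/d=\mu_1(\rho)+o(1)$.

If $\delta>0$, fix $X$ and compare the solutions for two noise vectors $\varepsilon$ and $\varepsilon^\dagger$. Let $D=\sup_u|\rho-\rho^\dagger|_2$. Gronwall's inequality and (5) give

$$\|G_\pm-G_\pm^\dagger\|_F\le C\delta_nK\sqrt n\,D,\qquad |N-N^\dagger|_2\le C\vartheta D.$$

By (9), $D\le|\varepsilon-\varepsilon^\dagger|_2+C\vartheta D$, and so $D\le2|\varepsilon-\varepsilon^\dagger|_2$. In addition, replacing $\varepsilon$ by $-\varepsilon$ exchanges $G_+$ and $G_-$ and negates $\rho$ and $N$. Gaussian concentration now gives three facts for each $u$.

- The coordinates of $e_*$, $\Pi N$ and $X^\top p=(I-\Pi)N$ are odd $C$-Lipschitz functions of $\varepsilon$. They are therefore centered and $C$-sub-Gaussian.
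- The quantities $\mathrm{tail}_{M/2}(e_*)$ and $\mathrm{tail}_{M/2}(\Pi N)$ are $C/\sqrt n$-Lipschitz. They are within $o(1)$ of their means, which are at most $Ce^{-cM^2}$.
- The last two terms of $\eta$ are absolute values of odd $C/\sqrt n$-Lipschitz functions, so they are $o(1)$.

The quantities in the last two items are Lipschitz in $u$, uniformly in $n$, so the bounds hold uniformly on $[0,K]$. The claim follows from (7), since $N-X^\top p-\mathcal TN=\Pi N-\mathcal T\Pi N$. A union bound over a grid of mesh $1/n$ also gives $\sup_u|X^\top p|_\infty\le\log n$ w.h.p.

**Step 3. The approximate network.** In this step $O(\cdot)$ may depend on $M,K,\delta$. Note that $h^{-1/2}=O(\tau^2)$. Define

$$v_j=G_{s_j}w_j(0),\qquad\tilde w_j=v_j+a_jb/c_1 .$$

Then $\tilde W=W_*$ at $u=0$, and $\dot{\tilde w}_j=a_j\big(c_2H(\rho)v_j-\tau^2p/c_1\big)$. For large $n$,

$$\|\tilde W\|_F\le C\tau\sqrt h,\qquad\|\dot{\tilde W}\|_X\le CM\tau .$$

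The second bound uses that either $p=0$ or $\tau\log n\to0$. By Taylor's theorem,

$$\phi'(x^\top\tilde w_j)=c_1+c_2x^\top v_j+z_j(x),\qquad|z_j(x)|\le C(x^\top v_j)^2+C|x^\top b|/\sqrt h .$$

Condition on $(X,\varepsilon)$ and fix $x$. The pairs $(x^\top v_j,\,x^\top H(\rho)v_j)$ are then independent centered Gaussian vectors with variances $O(\tau^2\|x\|^2/d)$.

Since $X\rho=0$, the first defect in Lemma 8 satisfies

$$\xi^2\le\frac{CM^2}{nh}\sum_{i,j}z_j(x_i)^2+C\tau^4\|p\|^2 .$$

Thus $\mathbb E_{W_0}\xi^2=O(\tau^4)$. The time interval has length $K/\tau^2$, so $\int\xi^2dt=o(1)$.

Next,

$$\begin{aligned}\frac{d}{du}f_{\tilde W}(x)&=\frac1h\sum_j\big(c_1+c_2x^\top v_j+z_j(x)\big)\Big(\frac{c_2}{\tau^2}x^\top H(\rho)v_j-\frac{x^\top p}{c_1}\Big)\\&=\frac{c_2^2}{d}x^\top(I+Q)H(\rho)x-x^\top p+\mathrm{rem}(x).\end{aligned}\tag{11}$$

The quadratic form is the mean of the terms $c_2^2\tau^{-2}(x^\top v_j)(x^\top H(\rho)v_j)$. Up to a factor $1+\|x\|^3/d^{3/2}$, the contributions to $\mathrm{rem}(x)$ have the following root mean squares over $W_0$:

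- $O(h^{-1/2})$, from the fluctuation of those terms around their mean;
- $O(\tau^{-1}h^{-1/2})=O(\tau)$, from the centered terms $c_1c_2\tau^{-2}x^\top H(\rho)v_j$;
- $O(\tau)(1+|x^\top b|)$, from the terms $z_j(x)\,\tau^{-2}x^\top H(\rho)v_j$;
- $O(\tau+h^{-1/2}|x^\top b|)\,|x^\top p|$, from the rest.

We have $\|b\|+\|p\|=O(1)$ and $|X^\top p|_\infty\le\log n$. Markov's inequality therefore gives

$$\int_0^K\big(|\mathrm{rem}(X)|_2^2+\|\mathrm{rem}\|_{L^2}^2\big)\,du=o(1).$$

By Lemma 11, $c_2^2\,\mathsf d(H(\rho))=\kappa\rho+c_2^2\mu_1(\rho)\mathbf 1+o(1)$ uniformly in $u$. Evaluating (11) on the training set shows that the second defect satisfies

$$\zeta\le\tau^2\big(C\eta+|\mathrm{rem}(X)|_2+o(1)\big).$$

For a fresh Gaussian $x$, the quadratic form in (11) has mean at most $C\eta$ in absolute value and variance $O(1/d)$. Integrating (11) and using Lemma 5 gives

$$\|f_{\tilde W}-b^\top x\|_{L^2}\le CK\eta+o(1). \tag{12}$$

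**Step 4. Putting things together.** Apply Lemma 8 with $\omega=\tau^2/K$. Its hypotheses reduce to $CM\delta_n\max\{K,K^{3/2}\}\le1$, which holds by (8). We obtain $\sqrt{\mathcal E}\le C(1+K)\eta+o(1)$.

The derivative in $t$ of $y-\rho-f_{\tilde W}(X)$ has norm $\zeta$. Hence

$$|f_t(X)-f_{\tilde W}(X)|_2\le\sqrt{\mathcal E}+\eta+\iota+\int\zeta\,dt\le C(1+K)\eta+o(1).$$

Since $\|W-\tilde W\|_F\le\sqrt{K\mathcal E}/\tau$, the second term in Lemma 9 is at most $C(\sqrt{K\mathcal E}+\delta_nK\mathcal E)$. Combining this with (12), Step 2 and $\eta_0\le C$ proves the proposition. □

### B.4 Global Convergence

The linear part of $\phi$ detects sparse residuals, and the quadratic part detects spread-out ones. By (6), these two cases cover all residuals.

**Lemma 7.** *Add (A4) to the assumptions of Section B.3. There is a constant $c_*>0$ such that, w.h.p., $\|J_W^*v\|_F\ge c\tau|v|_2$ for all $v$ and all $W$ with $\|W-W_0\|_F\le c_*\tau\sqrt h$.*

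**Proof.** Let $\bar D$ be diagonal with entries $h^{-1}\sum_j\phi'(x_i^\top w_j)$. By (A4), $\phi'$ has constant sign, so $c\le|\bar D_{ii}|\le C$. We have $(J_W^*v)a=X\bar Dv/n$ and $\|a\|=1$. Applying (6) to $\bar Dv$ gives

$$|v|_2\le C\big(\|J_W^*v\|_F+|v|_1\big). \tag{13}$$

To bound $|v|_1$, take

$$\varsigma=\mathrm{sign}(v)-\frac{\mu_1(\mathrm{sign}\,v)}{1+\gamma_1}\mathbf 1,\qquad V=\tau^{-1}H(\varsigma)W_0\,\mathrm{diag}(a).$$

Then $\|V\|_F+\|V\|_X\le C$ and $\gamma_1\varsigma+\mu_1(\varsigma)\mathbf 1=\gamma_1\mathrm{sign}(v)$. Writing $w_j^0=w_j(0)$, we have

$$(J_{W_0}V)_i=\frac1{\tau h}\sum_j\phi'(x_i^\top w_j^0)\,x_i^\top H(\varsigma)w_j^0 .$$

Expand $\phi'$ at zero. The following estimates hold in $|\cdot|_2$, uniformly in $v$.

- The constant term is at most $C\|h^{-1}\sum_jw_j^0\|/\tau=O_P(h^{-1/2})=o(\tau)$.
- The linear term is $\tau c_2\,\mathsf d(\Sigma H(\varsigma))=\tau c_2\gamma_1\mathrm{sign}(v)+o(\tau)$, by Lemma 11.
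- By Cauchy–Schwarz, the remainder is at most $C\big(\frac1{nh}\sum_{i,j}(x_i^\top w_j^0)^4\big)^{1/2}=O_P(\tau^2)$.

By (2), $|(J_W-J_{W_0})V|_2\le Cc_*\tau$. Pairing $J_WV$ with $v$ therefore gives

$$\tau|v|_1\le C\|J_W^*v\|_F+(Cc_*+o(1))\,\tau|v|_2 .$$

Insert this into (13) and choose $c_*$ small. □

By (4), the flow travels at most $C/\tau=C\delta_n\tau\sqrt h$ while it remains in this ball. If $\delta$ is below a small constant, it therefore never leaves the ball, and it converges to an interpolator. Equation (4) and Lemma 9 then give

$$\|f_{t'}-f_t\|_{L^2}\le C|e(t)|_2\le Ce^{-c\tau^2t}\qquad(t\le t'\le\infty). \tag{14}$$

### B.5 Proof of Theorem 2

Here $\delta=0$, so (8) holds for all $M$ and $K$. Also $b\equiv\hat\beta$, and $\rho=e^{-\kappa u}\bar e+o(1)$ by (10).

Apply Proposition 6 and let $M\to\infty$, using (7) and Lemma 10. Since $\tau^2t_0\to0$, this proves (1). It also shows that $|e(t)-e^{-\kappa\tau^2t}e_*|_2\to0$ uniformly on $[T_n,K/\tau^2]$.

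The loss is nonincreasing, so letting $K\to\infty$ gives the loss curve at all times. Under (A4), (14) extends (1) to $K=\infty$ in the same way. □

### B.6 Proof of Theorem 3

In Steps 1–3, the constants in $O(\cdot)$ do not depend on $M,K,\delta$. Errors in $\mathbb R^n$ are measured in $|\cdot|_2$.

**Step 1. The cubic term.** Put $q=1-e^{-\kappa u}$. By (10),

$$N=2c_2^4\delta_n^2\,\mathsf d\big(H(\lambda)^2H(\rho)\big)+O(M\vartheta^4),\qquad \lambda=q\bar e/\kappa+O(KM\vartheta^2).$$

By (5), the trilinear map $\mathsf d(H(\cdot)H(\cdot)H(\cdot))$ is bounded by $C$ times the $|\cdot|_2$ norm of any one argument and the $|\cdot|_\infty$ norms of the other two. Both $\lambda$ and $q\bar e/\kappa$ have entries bounded by $CKM$. Hence

$$N=2c_2^4\delta_n^2\kappa^{-2}q^2e^{-\kappa u}\,\mathsf d\big(H(\bar e)^3\big)+O(M\vartheta^4).$$

Using $\int_0^uq^2e^{-\kappa s}ds=q^3/(3\kappa)$ and $\|X^+v\|\le C|v|_2$, we get

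$$b(u)-\hat\beta=-\frac{2\delta_n^2q^3}{3c_2^2\gamma_1^3}\,X^+\mathsf d\big(H(\bar e)^3\big)+O(KM\vartheta^4).$$

Let $v=\chi_Me_*$. Step 2 of Proposition 6 gives $|v-e_*|_2+|v-\bar e|_2\le Ce^{-cM^2}+o(1)$. The moments $\mu_1(v)$ and $\mu_3(v)$ are odd $CM^2/\sqrt n$-Lipschitz functions of $\varepsilon$, so they tend to zero. Lemma 11 and $X^+e_*=0$ now yield

$$X^+\mathsf d\big(H(\bar e)^3\big)=\gamma_1^3X^+v^3+O(e^{-cM^2})+o(1),$$

where powers of $M$ are absorbed by decreasing $c$.

**Step 2. Its norm.** Given $X$, we have $e_*\sim\mathcal N(0,\sigma^2\Pi)$. Wick's formula gives

$$\mathbb E\big[e_*^3(e_*^3)^\top\mid X\big]=\sigma^6\big(9D_\Pi\Pi D_\Pi+6\,\Pi^{\circ3}\big),$$

where $D_\Pi$ is the diagonal part of $\Pi$ and $\Pi^{\circ3}$ is its entrywise cube.

Since $\Pi$ is a uniformly random projector, concentration on the sphere gives $\max_{i,k}|\Pi_{ik}-(1-\gamma_1)1_{i=k}|\to0$. Also $\sum_{k\ne i}|\Pi_{ik}|^3\le\max_{k\neq i}|\Pi_{ik}|$. In operator norm, therefore,

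$$D_\Pi\Pi D_\Pi=(1-\gamma_1)^2\Pi+o(1),\qquad\Pi^{\circ3}=(1-\gamma_1)^3I+o(1).$$

As $X^+\Pi=0$ and $\|X^+\|_F^2\to\gamma_1/(1-\gamma_1)$, we obtain

$$\mathbb E\big[\|X^+e_*^3\|^2\mid X\big]\to6\sigma^6\gamma_1(1-\gamma_1)^2 .$$

The function $\|X^+v^3\|$ is $CM^2/\sqrt n$-Lipschitz in $\varepsilon$, so it concentrates at its conditional root mean square. Moreover $\mathbb E[|v^3-e_*^3|_2^2\mid X]\le Ce^{-cM^2}$. With Step 1 this gives, uniformly in $u\le K$,

$$\|b(u)-\hat\beta\|=\sqrt\Gamma\,\delta^2q^3+O\big(\delta^2e^{-cM^2}+KM\vartheta^4\big)+o(1). \tag{15}$$

**Step 3. The cross term.** The vector $b(u)-\hat\beta$ is a function of $(X,\Pi\varepsilon)$. Given this pair, $\hat\beta-\beta=X^+\varepsilon$ is a centered Gaussian with covariance $\sigma^2(XX^\top)^{-1}\preceq CI/n$. The inner product of the two vectors is thus $o(1)$. This holds uniformly in $u$, since $b$ is Lipschitz in $u$. Hence

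$$\|b(u)-\beta\|^2=R_{\rm LS}+\|b(u)-\hat\beta\|^2+o(1). \tag{16}$$

By Proposition 6, $\sqrt{R(f_t)}$ differs from $\|b(u)-\beta\|$ by at most $C(1+K)^2e^{-cM^2}+o(1)$.

**Step 4. Putting things together.** For (a), take $M=K=\delta^{-1/10}$. For small $\delta$, condition (8) holds, $KM\vartheta^4\to\delta^3$, and the exponential errors are $O(\delta^5)$. Equations (15) and (16), with $u=\tau^2t+o(1)$, give the bound up to time $K/\tau^2$. Under (A4), (14) shows that $R(f_t)$ changes afterwards by at most $Ce^{-cK}=O(\delta^5)$. The same is true of $\mathcal R(t)$.

For (b), fix $\delta$ and take $M=K^{-1/10}$. Condition (8) holds for small $K$, and $KM\vartheta^4\to\delta^4K^{9/2}$. Since $q\le\kappa K$, squaring (15) leaves an error of at most $C_\delta K^{15/2}+o(1)$. The error from Proposition 6 is smaller, so (16) proves the claim. □

## C Useful Lemmas

The first lemma is a relative energy estimate in the spirit of Dafermos (1979). Only the approximate solution needs entrywise bounds.

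**Lemma 8.** *Let $\omega>0$, and let $(\tilde W,\rho)$ be a $C^1$ path on $[t_0,t_1]$ with $|\rho|_\infty\le\omega\sqrt h$ and $\|\dot{\tilde W}\|_X\le\omega^{3/2}\sqrt h$. Define the defects and the energy by*

$$\xi=\|\dot{\tilde W}-J_{\tilde W}^*\rho\|_F,\qquad\zeta=|\dot\rho+J_{\tilde W}\dot{\tilde W}|_2,\qquad\mathcal E=|e-\rho|_2^2+\omega\|W-\tilde W\|_F^2 .$$

*Then*

$$\mathcal E(t)\le e^{C\omega(t-t_0)}\Big(\mathcal E(t_0)+\int_{t_0}^t(2\xi^2+\zeta^2/\omega)\Big).$$

**Proof.** Put $\Delta=W-\tilde W$ and $z=e-\rho$. Then $\dot\Delta=J_W^*z+A$ and $\dot z=-J_W\dot\Delta+B$, where

$$A=J_W^*\rho-\dot{\tilde W},\qquad B=-J_W\dot{\tilde W}-\dot\rho .$$

By (2), $\|A\|_F\le C\omega\|\Delta\|_F+\xi$ and $|B|_2\le C\omega^{3/2}\|\Delta\|_F+\zeta$. Now

$$\frac d{dt}|z|_2^2=-2\,\mathrm{tr}\big((\dot\Delta-A)^\top\dot\Delta\big)+2\langle z,B\rangle\le-\|\dot\Delta\|_F^2+\|A\|_F^2+2|z|_2|B|_2,$$

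$$\omega\frac d{dt}\|\Delta\|_F^2\le\|\dot\Delta\|_F^2+\omega^2\|\Delta\|_F^2 .$$

Adding these gives $\dot{\mathcal E}\le C\omega\mathcal E+2\xi^2+\zeta^2/\omega$. Apply Gronwall's inequality. □

**Lemma 9.** *If $\gamma_1<1$, then for all $W,W'$,*

$$\|f_W-f_{W'}\|_{L^2}\le C|f_W(X)-f_{W'}(X)|_2+Ch^{-1/2}\big(\|W\|_F+\|W'\|_F\big)\|W-W'\|_F .$$

**Proof.** Write $f_W(x)-f_{W'}(x)=b^\top x+g(x)$ with $b=c_1(W-W')a$. Since $|\phi'(z)-c_1|\le C|z|$,

$$|g(x)|\le Ch^{-1/2}\big(\|W^\top x\|+\|W'^\top x\|\big)\|(W-W')^\top x\| .$$

Gaussian fourth moments bound $\|g\|_{L^2}$ by the second term of the lemma. Cauchy–Schwarz over the samples bounds $|g(X)|_1$ by the same term. Finally, (6) gives $\|b\|\le C|f_W(X)-f_{W'}(X)|_1+C|g(X)|_1$. □

**Lemma 10.** *Let the $n\times n$ matrix $A$ be a function of $X^\top X$ with $\|A\|\le1$. Then $\mathbb E\,\mathrm{tail}_M(Ay)^2\to0$ as $M\to\infty$, uniformly in $A$ and $n$. Moreover $\mathbb E|Ay|_\infty^2=o(n)$ uniformly in $A$. For sub-Gaussian noise, $\mathbb E|Ay|_\infty^2\le C\sqrt n$.*

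**Proof.** By rotational invariance we may take $\beta$ uniform on its sphere and independent of $X$. Then $\mathbb E(AX^\top\beta)_i^4\le3r^4\,\mathbb E\|X\|^4/d^2\le C$.

Split $\varepsilon=\varepsilon'+\varepsilon''$ into vectors with i.i.d. centered entries, where $\varepsilon'$ is bounded and $\varepsilon''$ has arbitrarily small variance. The entries of $A(X^\top\beta+\varepsilon')$ have bounded fourth moments, and $\mathbb E|A\varepsilon''|_2^2\le\mathrm{Var}(\varepsilon_1'')$. This proves the first claim.

The second follows from $|v|_\infty\le M+\sqrt n\,\mathrm{tail}_M(v)$. For sub-Gaussian noise no splitting is needed, and $\mathbb E|Ay|_\infty^4\le Cn$. □

The last lemma must hold uniformly in $v$, because we apply it to vectors that depend on the data. Its first formula also follows from El Karoui (2010).

**Lemma 11.** *Fix $M\geq1$ and let $\Sigma=dW_0W_0^\top/(\tau^2h)$. Uniformly over $|v|_\infty\le M$, with errors in $|\cdot|_2$,*

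$$\mathsf d(H(v))=\gamma_1v+\mu_1(v)\mathbf 1+o(1),\qquad\mathsf d(\Sigma H(v))=\gamma_1v+\mu_1(v)\mathbf 1+o(1),$$

$$\mathsf d(H(v)^3)=\gamma_1^3v^3+2\gamma_1^2\mu_2(v)\,v+O\big(M^2|\mu_1(v)|+|\mu_3(v)|\big)+o(1).$$

**Proof.** First take a deterministic sequence of vectors $v$. Write $H=H(v)=H_i+v_ix_ix_i^\top/n$ and $m_k=\mathrm{tr}(H^k)/d$. The matrix $H_i$ is independent of $x_i$ and differs from $H$ by a bounded rank-one matrix. Concentration of Gaussian quadratic forms gives $\max_i|x_i^\top H_i^kx_i/d-m_k|\to0$ for $0\le k\le3$.

Expanding the powers, with $\alpha_i=\gamma_1v_i$, we find up to $o(1)$ that

$$\mathsf d(H)_i=\alpha_i+m_1,\qquad\mathsf d(H^2)_i=\alpha_i^2+2\alpha_im_1+m_2,$$

$$\mathsf d(H^3)_i=\alpha_i^3+3\alpha_i^2m_1+\alpha_i(2m_2+m_1^2)+m_3 .$$

The identity $m_{k+1}=\langle v,\mathsf d(H^k)\rangle$ gives, again up to $o(1)$,

$$m_1=\mu_1,\qquad m_2=\gamma_1\mu_2+\mu_1^2,\qquad m_3=\gamma_1^2\mu_3+3\gamma_1\mu_1\mu_2+\mu_1^3 .$$

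Given $X$, the entry $\mathsf d(\Sigma H)_i$ is an average of $h$ i.i.d. variables with mean $\mathsf d(H)_i$ and bounded variance. Thus each of the three vectors in the lemma is approximated by an explicit polynomial in $v$ and its moments, of the stated form.

For uniformity, let $\Phi_v$ be the $|\cdot|_2$ distance between one of these vectors and its polynomial. View it as a function of the standard Gaussian matrices $X$ and $Z=\sqrt d\,W_0/\tau$. On the set $\{\|X\|,\|Z\|\le C\sqrt n\}$, changing one matrix factor at a time shows that $\Phi_v$ is $C_M/n$-Lipschitz in Frobenius norm.

Extend $\Phi_v$ to the whole space with the same Lipschitz constant. Its median tends to zero uniformly in $v$, since the sequence above was arbitrary. By Gaussian concentration, the extension exceeds a fixed $\theta>0$ with probability at most $2e^{-c_M\theta^2n^2}$ for large $n$.

A $\theta$-net of $[-M,M]^n$ in $|\cdot|_\infty$ has at most $(CM/\theta)^n$ points, and on the set above $\Phi_v$ is $C_M$-Lipschitz in $v$. A union bound followed by $\theta\to0$ completes the proof. □
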